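# Multi-Source Domain Adaptation Beyond Linear Mixtures: A Differential View

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies when labeled source domains determine the joint distribution on an unlabeled target domain, if both $P_Y$ and $P_{X|Y}$ change. Zhang, Gong, and Schölkopf (2015) proved identifiability when each target class conditional is a linear mixture of the source ones and the classes are linearly independent. For positive real-analytic source densities on a connected open subset of $\mathbb R^D$, we show that the mixture need only hold to order $r$ at each point, with weights that vary from point to point. Under a rank condition on the sources, the target joint density is then a linear differential operator applied to the target feature density. For large $r$ this contains the earlier theorem for such densities. We also prove a dichotomy. If the local assumption restricts every class at all, the rank condition holds after almost every perturbation in a finite-dimensional family shared by the domains. Otherwise identifiability fails. Thus, generically and for any number of classes, the target is identifiable under arbitrary homogeneous pooling of at most $D$ sources, and under arbitrary changes in $d<D$ unknown class-specific features given $d+1$ sufficiently different sources. These bounds are sharp. For $r=1$ and known sources, under a further generic condition, recovery is Lipschitz in $L^1$ on compact sets that avoid an exceptional set, and classifiers can be learned on such sets at the usual VC rate without target labels.

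---

In unsupervised domain adaptation (DA), we observe features $X$ and a class label $Y$ on $n$ source domains, and only $X$ on the target domain. If $Y$ causes $X$, the class proportions $P_Y$ and the mechanism $P_{X|Y}$ may both change. The observed distribution $P^t_X$ is then a mixture with unknown weights and unknown components. The question is how much the components may change before the decomposition ceases to be unique.

Theorem 1 of (Zhang, Gong, and Schölkopf 2015) shows that $P_X^t$ determines $P^t_{XY}$ under two assumptions.

**A₁.** For each class $c_j$, the target conditional lies in the linear span $\mathcal V_j$ of the source conditionals of that class.

**A₂.** The sum $\mathcal V_1+\dots+\mathcal V_C$ is direct.

Assumption A₁ is restrictive. If a class is Gaussian in two sources, with equal covariances and different means, A₁ already excludes the Gaussian centered at the midpoint.

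Several approaches allow nonlinear changes governed by finitely many parameters. They include location-scale transformations (Zhang et al. 2013), low-dimensional families of mechanisms (Gong et al. 2018; Stojanov et al. 2019; Ng et al. 2025), and exponential tilts (Maity et al. 2023; Cheng et al. 2025). Nonparametric changes are treated by (Kong et al. 2022) and (Li et al. 2023), who assume conditionally independent latent components and one mixing map for all classes. They are also treated under sparse joint shift (Chen, Zaharia, and Zou 2022; Tasche 2023), where all classes change through the same features. The general criterion there (Tasche 2023, Theorem 4.7) needs the classes to remain linearly independent given those features. It cannot hold if the features that change in the different classes together determine $X$.

We transfer a different kind of knowledge: the linear differential equations that all source densities of a class satisfy. Our first contribution is a reconstruction formula for the target under this invariance and a rank condition (Theorem 1). The second is that one nontrivial equation per class generically suffices, however many classes there are, while a class with no equation destroys identifiability (Theorem 2). This yields generic identifiability in four infinite-dimensional models (Corollary 1). The third is a stability and learning guarantee for first-order equations on compact sets (Theorem 3). Throughout, the features are continuous and the source densities are positive, smooth, and known. Identifiability among all target densities uses analytic sources. For smooth sources we obtain it among continuous target densities.

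The proofs adapt several existing ideas. Inverting generic differential operators by other differential operators is due to (Gromov 1986, Section 2.3.8). Recovering summands from their sum is related to the cyclicity of torsion modules over rings of differential operators (Stafford 1978; Albert, Moser, and Philipp 2026). Functional equations like our first-order case, with hypotheses that are generic in the sense of jets, appear in (Christ 2022). We do not use the theorems of these papers. Proofs of the numbered results are in the Supplementary Material.

## 1 Possible Changes in the Class Conditionals

Let $\Omega\subseteq\mathbb R^D$ be open and connected, and let there be $C\ge2$ classes. The source densities are positive and $C^\infty$ on $\Omega$. A *target* is a tuple of nonnegative functions $q_1,\dots,q_C\in L^1(\Omega)$ of total integral one. It encodes both $P_Y^t$ and $P^t_{X|Y}$.

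**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $p_{ij}$ | density of $X$ given $Y=c_j$ in source $i$ |
| $q_j$ | density of $P^t(X\in\cdot\,,Y=c_j)$ |
| $p^t=\sum_jq_j$ | target feature density |
| $x^t_1,\dots,x^t_m$ | i.i.d. sample from $p^t$ |
| $R_j=(p_{ij}/p_{1j})_{i=2}^n$ | source density ratios of class $j$ |
| $J^s_xf$ | $s$-jet of $f$ at $x$: its partial derivatives of orders $0,\dots,s$ |
| $N_s=\binom{D+s}{s}$ | number of entries of an $s$-jet |

We consider four situations in which A₁ generally fails. In each, $P_Y^t$ is arbitrary.

**Situation 1: mixture weights that depend on the features.** Here
$$q_j(x)=\sum_{i=1}^n\alpha_{ij}(T_j(x))\,p_{ij}(x),$$
where the maps $T_j:\Omega\to\mathbb R^{D-1}$ are known and analytic, and the $\alpha_{ij}$ are unknown bounded Borel functions. Constant weights give A₁.

**Situation 2: nonlinear pooling.** Here
$$q_j(x)=\Phi_j\big(p_{1j}(x),\dots,p_{nj}(x)\big),$$
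where $\Phi_j$ is an unknown Borel function, positively homogeneous of degree one. Homogeneity makes the rule independent of the coordinates used for $X$. Linear mixtures, geometric mixtures, maxima, and medians are all included.

**Situation 3: change in hidden class-specific features.** Here
$$p_{ij}=\beta_j\cdot(g_{ij}\circ T_j),\qquad q_j=\beta_j\cdot(g^t_j\circ T_j),$$
where $T_j:\Omega\to\mathbb R^d$ is smooth, $\beta_j$ and $g_{ij}$ are smooth and positive, and $g_j^t$ is Borel. None of these functions is known. In causal terms, the domain acts on class $j$ only through $T_j(X)$.

**Situation 4: a continuum of sub-mechanisms.** For $z$ in an open subset of $\mathbb R^d$, let
$$k_j(x\mid z)\propto\beta_j(x)\exp Q_j(x,z)$$
be a density. Here $\beta_j$ is positive and analytic, and $Q_j$ is a polynomial of degree at most $e$ in $z$ with coefficients analytic in $x$. The sources are $p_{ij}=k_j(\cdot\mid z_{ij})$. The target is $q_j=\int k_j(\cdot\mid z)\,d\mu_j(z)$ for arbitrary finite measures $\mu_j$.

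## 2 DA with Locally Mixed Conditionals

### 2.1 Model: Target Conditional as a Local Mixture of Source Conditionals

**Motivation.** Under A₁, one set of weights reproduces $q_j$ everywhere. Suppose instead that at each point $x$ there are weights that reproduce its Taylor expansion to order $r$:
$$J_x^rq_j=\sum_{i=1}^n\alpha_{ij}(x)\,J^r_xp_{ij}.\tag{1}$$
Equivalently, every linear relation among the derivatives up to order $r$ that holds at $x$ in all sources also holds in the target. This second form can be stated without assuming that the target is differentiable.

**Formulation.** Fix $r\ge1$. Let $\rho_j(x)$ be the dimension of the span of $J_x^rp_{1j},\dots,J^r_xp_{nj}$. Let $\Omega_r$ be the open dense set of points near which every $\rho_j$ is constant.

A *source equation* of class $j$ on an open set $U\subseteq\Omega$ is an operator $L=\sum_{|a|\le r}\ell_a(x)\partial^a$, with smooth coefficients on $U$, such that $Lp_{ij}=0$ for all $i$. We replace A₁ by the following assumption.

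**B₁(r).** For every $j$ and every source equation $L$ of class $j$, we have $Lq_j=0$ in the sense of distributions.

A₁ implies B₁(r) for every $r$. For targets of class $C^r$, B₁(r) says exactly that (1) holds at each point of $\Omega_r$ (see Section S1).

For $s\ge r$ and $x\in\Omega_r$, let $E_j^s(x)\subseteq\mathbb R^{N_s}$ consist of the jets $J^s_xf$ such that
$$\partial^b(Lf)(x)=0$$
for all $|b|\le s-r$ and all source equations $L$ of class $j$ defined near $x$. Call $x$ *$s$-separating* if
$$u_j\in E^s_j(x)\text{ for all }j,\quad\sum_ju_j=0\qquad\Longrightarrow\qquad u_{j,0}=0\text{ for all }j,$$
where $u_{j,0}$ is the entry of order zero. This is a rank condition on a finite matrix built from derivatives of the sources. We replace A₂ by the following assumption.

**B₂(r).** For some $s\ge r$, the $s$-separating points are dense in $\Omega$.

**Theorem 1.** *Let B₂(r) hold with order $s$. There are an open dense set $G$ of $s$-separating points and linear differential operators $M_1,\dots,M_C$ of order at most $s$, with smooth coefficients on $G$ and depending only on the sources, such that every target satisfying B₁(r) obeys*
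$$q_j=M_j\,p^t\quad\text{on }G\tag{2}$$
*in the sense of distributions.*

*If the sources are analytic, then $\Omega\setminus G$ has measure zero, and two targets that satisfy B₁(r) and have the same $P_X^t$ have the same $P^t_{XY}$. For smooth sources, this uniqueness holds among continuous targets.*

We next determine how restrictive B₂(r) is. A perturbation of the individual sources could destroy the structure in Situations 3 and 4. We therefore perturb only a factor that all domains share. For a tuple $\theta=(\theta_1,\dots,\theta_C)$ of polynomials, define the *tilted sources*
$$p^\theta_{ij}\propto w_j\,p_{ij},\qquad w_j(x)=\exp\big(\theta_j(x)e^{-|x|^2}\big).\tag{3}$$
For polynomials of bounded degree, $w_j\to1$ uniformly as $\theta\to0$. Tilting preserves analyticity, the ranks $\rho_j$, and the form of each of the four situations.

**Theorem 2.** *Let the sources be any positive smooth densities. Put $s=(Cr-1)D$, and let $\theta$ range over tuples of polynomials of degree at most $s$.*

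1. *Suppose that $\rho_j(x)<N_r$ for all $j$ and $x$, as is automatic if $n<N_r$. Then for Lebesgue-almost every $\theta$, the tilted sources satisfy B₂(r) with order $s$.*
2. *Suppose that for some $j$, $\rho_j=N_r$ on a dense set. Then for every $\theta$, there are two smooth targets that satisfy B₁(r) for the tilted sources and have the same $P_X^t$ but different $P^t_Y$.*

*For analytic sources, exactly one of the two cases occurs.*

In the second case, B₁(r) places no restriction on class $j$. So for analytic sources, generic identifiability begins at the first order $r$ at which the assumption says anything about every class. This threshold does not grow with $C$. The exceptional set of tilts does not depend on the target.

**Corollary 1.** *Let the sources be analytic. In each case below there is an $r$ such that, for almost every tilt as in Theorem 2, $P^t_X$ determines $P^t_{XY}$ among all targets of the tilted model:*

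1. *Situation 1, for every $n$.*
2. *Situation 2, if $n\le D$.*
3. *Situation 3, if $d<D$ and the Jacobian of each $R_j$ has rank $d$ at some point. This permits $n=d+1$.*
4. *Situation 4, if $d<D$, for almost every choice of the $z_{ij}$, once $n\ge n_0$ for a number $n_0$ depending only on $d,D,e$.*

*In case 2, the bound $n\le D$ cannot be increased. In case 3, $d<D$ cannot be dropped, and $n\le d$ sources never suffice.*

The rank condition in case 3 is of the same kind as the one with which (Li et al. 2023) identify a changing latent subspace from $d+1$ domains. Here it leads to the whole target joint distribution, with no independence assumption and with different features for different classes.

### 2.2 Estimation from the Target Feature Distribution

Using (2) does not require differentiating an estimate of $p^t$. Let $M_j^*$ be the formal adjoint of $M_j$. For $\psi\in C_c^\infty(G)$, equation (2) reads
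$$\mathbb E^t\big[\psi(X)\mathbf 1\{Y=c_j\}\big]=\mathbb E^t\big[M_j^*\psi(X)\big].\tag{4}$$
The function $M_j^*\psi$ is bounded, so its sample mean is unbiased and has error $O(m^{-1/2})$.

Let $K\subset G$ be compact, and let $\varphi_h$ be a mollifier whose radius $h$ is less than the distance from $K$ to the complement of $G$. Define
$$\hat q_j(x)=\frac{\mathbf 1_K(x)}m\sum_{k=1}^mM_j^*\big[\varphi_h(x-\cdot)\big](x_k^t).$$
By (4), its mean on $K$ is $\varphi_h*q_j$. The summands are uniformly bounded, so
$$\mathbb E\|\hat q_j-q_j\|_1\le P_X^t(\Omega\setminus K)+\|\varphi_h*q_j-q_j\|_1+\frac{c(K,h)}{\sqrt m},\tag{5}$$
where $c(K,h)$ does not depend on the target. For analytic sources, let $K$ exhaust $G$ and $h\to0$ slowly enough that the last term tends to zero. Then $\hat q_j$ is consistent in $L^1$ for every target satisfying B₁(r).

### 2.3 Construction of Target Classifiers

**By generative modeling.** The rule $\arg\max_j\hat q_j$ has excess risk at most $\sum_j\|\hat q_j-q_j\|_1$. It is therefore Bayes consistent under the conditions just given.

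**By minimizing a label-free risk.** The derivatives in (2) might suggest that recovery is unstable. For $r=1$, which covers Situations 2 and 3, they can generically be removed. Let $\Delta_j(x)=\ker dR_j(x)$ be the space of directions along which the density ratios of class $j$ do not change. Consider the following condition at a point $x\in\Omega_1$.

**B₃.** For all $j\ne k$, the smooth vector fields near $x$ that are tangent to $\Delta_j$ or to $\Delta_k$, together with their iterated Lie brackets, span $\mathbb R^D$ at $x$.

This is an open condition, and it holds if $\Delta_j(x)+\Delta_k(x)=\mathbb R^D$ for all $j\neq k$. For every $n\le D$, it holds at $x$ unless the $(D-1)$-jets of the log-ratios lie in a proper algebraic set (see Section S4).

**Theorem 3.** *Assume B₂(1), and let $K\subset G$ be a compact set on which B₃ holds. There are a constant $\kappa\ge1$ and linear maps $S_1,\dots,S_C$ on the bounded Borel functions, depending only on $K$ and the sources, with the following properties.*

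1. *Every target satisfying B₁(1) has $\int_K\psi q_j=\mathbb E^t[S_j\psi(X)]$ for all bounded Borel $\psi$. Any two such targets satisfy*
$$\sum_j\|q_j-\tilde q_j\|_{L^1(K)}\le\kappa\,\|p^t-\tilde p^t\|_{L^1(\Omega)}.$$
2. *Let $\mathcal H$ be a countable class of Borel classifiers such that, for each $j$, the sets $\{h=c_j\}$ have VC dimension at most $v$, where $v\ge1$. Let $\hat h$ minimize over $\mathcal H$, to within $1/m$, the target sample mean of $\sum_jS_j\mathbf 1\{h\ne c_j\}$. Suppose that $\sum_j\|q_j-\tilde q_j\|_1\le\varepsilon$ for some target $\tilde q$ satisfying B₁(1). Then the target error satisfies*
$$\mathbb E\,\mathrm{err}(\hat h)\le\inf_{h\in\mathcal H}\mathrm{err}(h)+c_0\kappa\sqrt{v/m}+4\kappa\varepsilon+P_X^t(\Omega\setminus K),$$
*where $c_0$ is an absolute constant.*

The theorem assumes no smoothness or boundedness of the unknown functions $\Phi_j$ or $g_j^t$.

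### 2.4 Special Case: Linear Mixtures

**Proposition 1.** *B₂(r) implies A₂. If the sources are analytic and $r\ge n$, then A₂ implies B₂(r).*

Since A₁ implies B₁(r), Theorem 1 with $r=n$ contains the theorem of (Zhang, Gong, and Schölkopf 2015) for positive analytic densities. No perturbation is needed for this.

## 3 Examples

### 3.1 Two Gaussian classes

Let $C=2$, $n\le D$, and $p_{ij}=\mathcal N(\mu_{ij},\Sigma_j)$. Choose $\eta_j\neq0$ with $\eta_j^\top\Sigma_j^{-1}(\mu_{ij}-\mu_{1j})=0$ for all $i$. Then
$$L_j=\eta_j\cdot\nabla+\ell_j,\qquad\ell_j(x)=\eta_j^\top\Sigma_j^{-1}(x-\mu_{1j}),$$
is a source equation of class $j$. The commutator $[L_1,L_2]$ is the constant
$$\gamma=\eta_1^\top(\Sigma_2^{-1}-\Sigma_1^{-1})\eta_2.$$
Under B₁(1) we have $L_1q_1=L_2q_2=0$, and hence
$$L_1L_2\,p^t=L_1L_2\,q_1=\gamma\,q_1.$$

If $\gamma\ne0$, this is a reconstruction formula on all of $\mathbb R^D$. If also $\mathbb E^t|X|^2<\infty$, testing against expanding cutoff functions gives a form of Stein's identity:
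$$P^t_Y(c_1)=\frac{\mathbb E^t[\ell_1(X)\ell_2(X)]-\eta_1^\top\Sigma_1^{-1}\eta_2}{\gamma}.$$
One quadratic moment thus gives the class proportions, whatever the pooling rules in Situation 2.

### 3.2 An exceptional configuration

Let $D=n=2$, with identity covariances. Give class 1 the source means $(1,0),(2,0)$, and class 2 the source means $(0,1),(0,2)$. The four densities are linearly independent, so A₂ holds.

For both classes, however, $p_{1j}^2/p_{2j}$ is proportional to $\mathcal N(0,I)$. In Situation 2, this feature distribution is therefore compatible with every $P_Y^t$. So B₂(1) cannot be replaced by A₂, and Theorem 2 needs its exceptional set.

## 4 Conclusion and discussions

For analytic sources, the linear mixture assumption can be weakened to a local one, and the local assumption generically identifies the target exactly when it restricts every class. This covers infinite-dimensional, class-specific changes and gives a formula for the target joint density.

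Several limitations remain. The results do not apply to discrete features. We have not analyzed the error from estimating the sources, and the order $(Cr-1)D$ may be too high for direct computation in large dimensions. Theorem 3 concerns only $r=1$, and we give no bound on the growth of $\kappa$ as $K$ expands. Stability for higher orders, and up to the exceptional set, is left open.

## Supplementary Material

We use two standard facts. The rank of a continuous matrix function is locally constant on an open dense set. The rank of an analytic matrix function on a connected open set is maximal outside a relatively closed null set.

### S1 Proof of Theorem 1

**A local basis of source equations.** Consider the $N_r\times n$ matrix $(\partial^ap_{ij})_{a,i}$ near a point of $\Omega_r$. Choose a nonvanishing minor of size $\rho_j$, with row set $I_j$. The rank is locally constant, so Cramer's rule expresses every other row through the rows in $I_j$. This gives source equations
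$$L_{j,a}=\partial^a-\sum_{b\in I_j}\ell_{jab}(x)\,\partial^b,\qquad|a|\le r,\ a\notin I_j.\tag{6}$$
Their coefficients are smooth, and analytic if the sources are.

Every source equation is locally a combination of the $L_{j,a}$ with smooth coefficients. Indeed, subtracting such a combination leaves a relation among the independent rows in $I_j$, which must be zero. By the Leibniz rule, $E_j^s(x)$ is therefore defined by the finitely many conditions $\partial^b(L_{j,a}f)(x)=0$ with $|b|\le s-r$.

At order $r$, the equations (6) cut out exactly the span of the source jets. Together with the density of $\Omega_r$, this shows that B₁(r) is equivalent to (1) on $\Omega_r$ for $C^r$ targets.

**The operators.** Cover $\Omega_r$ by countably many balls $B$ on which (6) is available for all classes. For $x\in B$, let $H(x)$ be the matrix acting on $(u_1,\dots,u_C)\in\mathbb R^{CN_s}$ whose rows are the conditions defining each $E_j^s(x)$ and the $N_s$ entries of $\sum_ju_j$. Let $\delta_j$ be the row vector that selects $u_{j,0}$. Then $x$ is separating exactly when every $\delta_j$ lies in the row space of $H(x)$.

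Let $G_B$ be the open dense subset of $B$ on which the rank of $H$ is locally constant. Near a point of $G_B$, choose a nonvanishing minor of maximal size, and let $H'$ consist of the corresponding full rows. There is a unique smooth row vector $\lambda_j(x)$ such that $\lambda_jH'$ agrees with $\delta_j$ on the columns of that minor.

The rows of $H'$ span the row space of $H$. Hence $\delta_j=\lambda_jH'$ at every nearby separating point. These points are dense, so the equality holds throughout the neighborhood. In particular, all points of $G_B$ are separating.

Apply this equality to the jets of arbitrary smooth functions $f_1,\dots,f_C$. Collecting the two kinds of rows gives
$$f_j=M_j\Big(\sum_kf_k\Big)+\sum_{k,a}A_{jka}L_{k,a}f_k,$$
where $M_j$ and $A_{jka}$ are differential operators with smooth coefficients and $M_j$ has order at most $s$. This is an identity between differential operators, so it also holds for distributions. For $f_k=q_k$, the last sum vanishes by B₁(r), which gives (2) locally.

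Put $G=\bigcup_BG_B$. Multiply the local operators on the left by a locally finite partition of unity on $G$ and add them. This gives (2) on $G$.

**Uniqueness.** By (2), two targets that satisfy B₁(r) and have the same $p^t$ agree almost everywhere on $G$. If they are continuous, they agree on $\Omega$, because $G$ is open and dense. If the sources are analytic, then $\Omega\setminus\Omega_r$ and every $B\setminus G_B$ are null. Hence $\Omega\setminus G$ is null. ∎

### S2 Proof of Theorem 2

We multiply jets as Taylor polynomials truncated at degree $s$. A jet is invertible exactly when its entry of order zero is nonzero. Thus tilting changes neither $\rho_j$ nor $\Omega_r$.

An operator $L$ is a tilted source equation of class $j$ exactly when $f\mapsto L(w_jf)$ is an original one. The tilted version of $E_j^s(x)$ is therefore $J^s_xw_j\cdot E_j^s(x)$.

**Part 1, Step 1: a dimension bound.** Since $\rho_j<N_r$, every small ball in $\Omega_r$ carries a nonzero source equation $L$ of class $j$, by (6). Let $r'\le r$ be the highest order at which $L$ has a coefficient that is not identically zero. On a nonempty open subset of the ball, the symbol of $L$ of order $r'$ is a nonzero polynomial.

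At a point $x$ of that subset, the functionals $f\mapsto\partial^b(Lf)(x)$, $|b|\le s-r$, are linearly independent. Indeed, for a nonzero constant-coefficient operator $Q(\partial)$, the principal symbol of $Q(\partial)L$ at $x$ is a product of two nonzero polynomials.

Consequently, on an open dense set and for all $j$,
$$\dim E_j^s(x)\le N_s-N_{s-r}\le r\binom{s+D-1}{D-1}=\frac{rD}{s+D}N_s=\frac{N_s}{C}.\tag{7}$$
The second inequality counts the monomials of degrees $s-r+1,\dots,s$.

**Step 2: one point.** Fix $x$ satisfying (7). If $x$ is not separating for the tilt $\theta$, there are an index $j$ and jets $u_k\in E_k^s(x)$ with
$$u_{j,0}=1,\qquad\sum_kJ_x^sw_k\cdot u_k=0.\tag{8}$$
Then $u_j$ is invertible, and
$$J_x^sw_j=-u_j^{-1}\sum_{k\ne j}J_x^sw_k\cdot u_k.$$
Fix $\theta_k$ for all $k\ne j$. The right side is a smooth function of $(u_1,\dots,u_C)$. By (7) and the normalization $u_{j,0}=1$, this tuple ranges over an affine space of dimension at most $N_s-1$. So $J_x^sw_j$ is confined to a null subset of $\mathbb R^{N_s}$.

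The map $\theta_j\mapsto J_x^sw_j$ is a diffeomorphism onto the jets with positive entry of order zero. To see this, write it as the linear isomorphism $\theta_j\mapsto J_x^s\theta_j$, followed by multiplication by the invertible jet of $e^{-|x|^2}$, followed by the exponential of jets. Thus the $\theta_j$ for which (8) is solvable form a null set.

The set of all $\theta$ for which (8) is solvable is a projection of a closed set, so it is $\sigma$-compact and measurable. By Fubini's theorem it is null.

**Step 3: a dense set of points.** Take the union of these null sets over $j$ and over a countable dense set of points satisfying (7). Outside this union, B₂(r) holds with order $s$.

**Part 2.** The coefficients of any source equation of class $j$ vanish on a dense set, and hence everywhere. So B₁(r) does not restrict $q_j$. Start with the target $q_k=p^\theta_{1k}/C$, $k=1,\dots,C$. For one $k\ne j$, move half of $q_k$ to class $j$. Both targets satisfy B₁(r), and they have the same feature density and different class proportions.

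Finally, for analytic sources, a rank $\rho_j$ that equals $N_r$ at one point does so on a dense set. The two cases are therefore exhaustive, and they are clearly exclusive. ∎

### S3 Proof of Corollary 1

In each case we verify B₁(r) and $\rho_j<N_r$. The hypotheses used are unchanged by tilting, so Theorems 1 and 2 then apply.

**Case 1.** Take $r=nD$, and put $y=\tanh T_j$, coordinatewise. Replace the sources of class $j$ by the known positive analytic densities proportional to $(2+y^a)p_{ij}$, for $i\le n$ and $|a|\le r$. This replacement commutes with tilting. The number of new sources is
$$n\binom{D-1+r}{r}=\frac{nD}{D+r}N_r<N_r,$$
and their span contains every $y^ap_{ij}$ with $|a|\le r$.

For smooth $g$, replacing $g$ by its Taylor polynomial of degree $r$ at $y(x)$ does not change $J^r_x(g(y)p_{ij})$. So every source equation of the new list annihilates $g(y)p_{ij}$. A bounded Borel $g$ can be approximated by smooth functions in $L^1$ of the law of $y$ under $p_{ij}$. Distributional equations pass to $L^1$ limits, which proves B₁(r).

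**Case 2.** Take $r=1$. Then $\rho_j\le n<D+1=N_1$. A first-order operator that annihilates $p_{1j}$ has the form
$$Lf=p_{1j}\,Z(f/p_{1j})$$
for a smooth vector field $Z$. It is a source equation exactly when $ZR_j=0$.

In that case, the locally integrable function $u=q_j/p_{1j}=\Phi_j(1,R_j)$ is constant along the flow $e^{tZ}$. For a test function $\psi$, the integral $\int u(e^{tZ}x)\psi(x)\,dx$ is thus constant for small $t$. Changing variables and differentiating at $t=0$ gives $\int u\operatorname{div}(\psi Z)=0$. Hence $Lq_j=0$.

**Case 3.** Take $r=1$. The map $R_j$ factors smoothly through $T_j$, so
$$\rho_j=1+\operatorname{rank}dR_j\le1+d<N_1.$$
By analyticity, $dR_j$ has rank $d$ on a dense set. There the inclusion $\ker dT_j\subseteq\ker dR_j$ is an equality, by dimension. So $ZR_j=0$ implies $ZT_j=0$ on a dense set, and hence on the whole domain of $Z$. Since $q_j/p_{1j}$ is a Borel function of $T_j$, the flow argument of case 2 applies. It applies to every representation of the sources of the stated form, so $T_j$ need not be known.

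**Case 4.** We eliminate $z$ by counting dimensions, as in (Lipshitz 1988). For fixed $x$, the entries of $J_x^rk_j(\cdot\mid z)/k_j(x\mid z)$ are polynomials in $z$ of degree at most $er$. As $z$ varies, these jets span a space $W_j(x)$ of dimension at most
$$n_0=\binom{er+d}{d}.$$
Since $d<D$, we can fix $r$ so large that $n_0<N_r$. Then $\rho_j<N_r$.

Choose $x_0$ to maximize $\dim W_j(x)$. A proper subspace of $W_j(x_0)$ contains the jet with parameter $z$ only for $z$ in the zero set of a nonzero polynomial. Choosing the parameters one at a time, we see that almost every choice of $n\ge n_0$ sources spans $W_j(x_0)$.

By analyticity and the choice of $x_0$, these sources span $W_j(x)$ on a dense set. Every source equation therefore annihilates every $k_j(\cdot\mid z)$. Integrating its distributional form against $\mu_j$ proves B₁(r).

**Sharpness.** Give each class $D+1$ Gaussian sources with a common covariance and affinely independent means. Then $R_j$ is a diffeomorphism onto the positive orthant, also after tilting. Every target is then of the form in Situation 2. Every target is also of the form in Situation 3, with $d=D$ and $T_j(x)=x$.

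Finally, let $n\le d$, and take any sources and any smooth target. They satisfy Situation 3 with $\beta_j=p_{1j}$ and $T_j=(\log R_j,\ q_j/p_{1j},\ 0,\dots,0)$. So identifiability fails in all three cases. ∎

### S4 Proof of Theorem 3

The idea is to average along the directions $\Delta_j$ until the unknown terms are integrated against smooth kernels, and then to use (4). The rank argument in Step 2 follows (Krener 1974). Smoothing by iterated averages is used in (Christ et al. 1999).

**Step 1: an exact expansion.** Fix $x_0\in K$. By the constant rank theorem, each class $j$ has a box-shaped chart near $x_0$ in which $\Delta_j$ is spanned by the first $d_j$ coordinate fields. We have $d_j\ge1$. Otherwise $E_j^s(x_0)$ would be the whole jet space, and taking $u_k=J^s_{x_0}p_{1k}=-u_j$ for some $k\neq j$ would show that $x_0$ is not separating.

By B₁(1), the distributional derivatives of $q_j/p_{1j}$ in these $d_j$ coordinates vanish. This ratio therefore agrees almost everywhere with a function of the remaining coordinates. For small $\tau\in\mathbb R^D$, let $F_j^\tau$ be translation in the chart by $(\tau_1,\dots,\tau_{d_j},0,\dots,0)$, and put
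$$U_j^\tau f=\frac{p_{1j}}{p_{1j}\circ F_j^\tau}\,(f\circ F_j^\tau).$$
Almost everywhere near $x_0$,
$$q_j=U_j^\tau q_j=U_j^\tau p^t-\sum_{k\ne j}U_j^\tau q_k.\tag{9}$$
We take neighborhoods and translations so small that all compositions of at most $D$ of these maps stay in a compact subset of $G$ that lies in every chart and on which B₃ holds.

A *word* is a sequence $\omega=(j_1,\dots,j_k)$ of classes in which consecutive entries differ. For $\boldsymbol\tau=(\tau^1,\dots,\tau^D)$, write
$$U_\omega^{\boldsymbol\tau}=U_{j_1}^{\tau^1}\cdots U_{j_k}^{\tau^k},\qquad\Psi_\omega(x,\boldsymbol\tau)=F_{j_k}^{\tau^k}\circ\dots\circ F_{j_1}^{\tau^1}(x).$$
Then $U^{\boldsymbol\tau}_\omega f(x)$ is $f(\Psi_\omega(x,\boldsymbol\tau))$ times a smooth weight. Iterating (9), and using only its first equality at the last stage, gives
$$q_j=\sum_{\substack{1\le|\omega|<D\\ j_1=j}}(-1)^{|\omega|-1}U_\omega^{\boldsymbol\tau}p^t+(-1)^{D-1}\sum_{\substack{|\omega|=D\\ j_1=j}}U_\omega^{\boldsymbol\tau}q_{j_D}.\tag{10}$$

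**Step 2: words of length $D$ have full rank.** We claim that for $|\omega|=k\le D$, the map $\Psi_\omega(x_0,\cdot)$ has rank at least $k$ on an open dense set. This holds for $k=1$, since $d_j\ge1$.

Assume the claim for a word $\omega$ of length $k<D$, and let $l\ne j_k$. Suppose that $\Psi_{\omega l}(x_0,\cdot)$ has rank at most $k$ on a nonempty open set. Each $F_l^\tau$ is a diffeomorphism, so $\Psi_\omega(x_0,\cdot)$ also has rank at most $k$ there. After shrinking the set, that rank is exactly $k$, and the image of $\Psi_\omega(x_0,\cdot)$ is a $k$-dimensional submanifold $\Lambda$.

Since $F_l^\tau$ preserves $\Delta_l$, the image of the differential of $\Psi_{\omega l}(x_0,\cdot)$ is
$$dF_l^{\tau^{k+1}}(T\Lambda+\Delta_l).$$
Its dimension is at most $k$, so $\Delta_l\subseteq T\Lambda$ along $\Lambda$. Differentiating $\Psi_\omega$ in $\tau^k$ shows that also $\Delta_{j_k}\subseteq T\Lambda$. Brackets of fields tangent to $\Lambda$ are tangent to $\Lambda$. This contradicts B₃, because $k<D$, and proves the claim.

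**Step 3: averaging.** Choose $\boldsymbol\tau^*$ at which all the finitely many words of length $D$ have rank $D$. For each such word, the inverse function theorem lets us replace $D$ coordinates of $\boldsymbol\tau$ by $y=\Psi_\omega(x,\boldsymbol\tau)$, smoothly in $x$, near $(x_0,\boldsymbol\tau^*)$.

Let $\chi$ be a smooth probability density supported close to $\boldsymbol\tau^*$, and let $W$ be a small closed ball about $x_0$. For $x\in W$ and $|\omega|=D$, this change of variables gives
$$\int\chi(\boldsymbol\tau)\,U_\omega^{\boldsymbol\tau}q_{j_D}(x)\,d\boldsymbol\tau=\int\Gamma_\omega(x,y)\,q_{j_D}(y)\,dy.$$
Here $\Gamma_\omega$ is smooth, and its support in $y$ lies in a fixed compact subset of $G$. By (4), the right side equals $\int M_{j_D}^*[\Gamma_\omega(x,\cdot)]\,p^t$.

Averaging (10) against $\chi$ thus gives, for almost every $x\in W$,
$$q_j(x)=\sum_{\substack{1\le|\omega|<D\\ j_1=j}}(-1)^{|\omega|-1}\int\chi(\boldsymbol\tau)\,U_\omega^{\boldsymbol\tau}p^t(x)\,d\boldsymbol\tau+\int\tilde\Gamma_j(x,y)\,p^t(y)\,dy,\tag{11}$$
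with a bounded kernel $\tilde\Gamma_j$ that does not depend on the target.

Partition $K$ into finitely many Borel pieces, each inside such a ball. Multiply (11) by $\psi$ and integrate over a piece. In the first sum, substitute $y=\Psi_\omega(x,\boldsymbol\tau)$ for fixed $\boldsymbol\tau$; the Jacobians are uniformly bounded. In the last term, exchange the two integrals. Adding the pieces gives $\int_K\psi q_j=\int(S_j\psi)\,p^t$, where
$$S_j\psi(y)=\int\sigma_j(y,\zeta)\,\psi\big(\xi_j(y,\zeta)\big)\,d\nu_j(\zeta).\tag{12}$$
The index $\zeta$ records the piece together with either $(\omega,\boldsymbol\tau)$ or $x$. The maps $\sigma_j$ and $\xi_j$ are Borel, the measure $\nu_j$ is finite, and after rescaling $|\sigma_j|\le1$. Let $\kappa\ge1$ bound the sum of the total masses of the $\nu_j$.

**Step 4: stability.** Take $\psi_j=\operatorname{sign}(q_j-\tilde q_j)$. By (12), $|\sum_jS_j\psi_j|\le\kappa$. Therefore
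$$\sum_j\|q_j-\tilde q_j\|_{L^1(K)}=\int\Big(\sum_jS_j\psi_j\Big)(p^t-\tilde p^t)\le\kappa\|p^t-\tilde p^t\|_1.$$

**Step 5: learning.** Put $f_h=\sum_jS_j\mathbf 1\{h\ne c_j\}$, so that $|f_h|\le\kappa$. Applying part 1 to $\tilde q$ gives
$$\big|\mathbb E^tf_h(X)-P^t(h(X)\ne Y,\ X\in K)\big|\le(\kappa+1)\varepsilon.\tag{13}$$

We use three standard facts; see (Boucheron, Bousquet, and Lugosi 2005, Section 3). The expected uniform deviation of sample means is at most twice the Rademacher average. Multiplying the summands by fixed numbers of modulus at most one does not increase that average. For indicators of a class of VC dimension at most $v$, the average is at most an absolute constant times $\sqrt{v/m}$.

For fixed $j$ and $\zeta$, apply these facts to the functions
$$y\mapsto\sigma_j(y,\zeta)\,\mathbf 1\{h(\xi_j(y,\zeta))\ne c_j\},\qquad h\in\mathcal H.$$
Taking preimages under $\xi_j(\cdot,\zeta)$ does not increase VC dimension. Integrating against $\nu_j$ and summing over $j$ gives
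$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_kf_h(x_k^t)-\mathbb E^tf_h(X)\Big|\le c_1\kappa\sqrt{v/m}$$
with $c_1$ absolute.

Together with (13), this shows that the expected error of $\hat h$ on $K$ exceeds the best error on $K$ by at most $2c_1\kappa\sqrt{v/m}+2(\kappa+1)\varepsilon+1/m$. Errors outside $K$ add at most $P_X^t(\Omega\setminus K)$. Since $\kappa,v\ge1$, part 2 follows. ∎

**Genericity of B₃ for $n\le D$.** The case $D=1$ is immediate. For $D\ge2$, consider the two lists of $D-1$ functions
$$(x_2,\dots,x_D),\qquad(x_1,\ x_3-x_1x_2,\ \dots,\ x_D-x_1^{D-2}x_2).$$
Replace their first $n-1$ entries by the log-ratios of classes $j$ and $k$, respectively. Let $Z$ and $Z'$ be the cross products of the gradients in each list. These fields are tangent to $\Delta_j$ and $\Delta_k$.

The determinant of $Z,Z',\operatorname{ad}_ZZ',\dots,\operatorname{ad}_Z^{D-2}Z'$ at $x$ is a polynomial in the $(D-1)$-jets of the log-ratios. For the unmodified lists,
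$$Z=\pm\partial_1,\qquad Z'=\pm(\partial_2+x_1\partial_3+\dots+x_1^{D-2}\partial_D),$$
and the matrix is triangular with nonzero diagonal. So the polynomial is not identically zero. Its product over all pairs $j\ne k$ defines the required algebraic set.

### S5 Proof of Proposition 1

Suppose that B₂(r) holds and $\sum_jf_j=0$ with $f_j\in\mathcal V_j$. Since $J_x^sf_j\in E_j^s(x)$, each $f_j$ vanishes at all separating points, and hence everywhere. This is A₂.

For the converse we need a classical fact about generalized Wronskians: *on a $k$-dimensional space $\mathcal V$ of analytic functions on $\Omega$, the map $J_x^{k-1}$ is injective for $x$ in an open dense set.*

To prove it, let $\gamma_l$ be the maximal rank of $J_x^l$ on $\mathcal V$, so that $\gamma_0=1$. Suppose that $\gamma_{l+1}=\gamma_l$. Choose $f_1,\dots,f_{\gamma_l}\in\mathcal V$ whose $l$-jets are independent on a ball. On that ball, every $f\in\mathcal V$ satisfies
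$$J_x^{l+1}f=\sum_i\lambda_i(x)\,J_x^{l+1}f_i$$
with smooth $\lambda_i$. Differentiating the entries of order at most $l$ gives $\sum_i(\partial_\mu\lambda_i)J^l_xf_i=0$ for each coordinate $\mu$. The $\lambda_i$ are therefore constant, and $f=\sum_i\lambda_if_i$ on $\Omega$ by analyticity. Thus $\gamma_l=k$. So the ranks increase strictly until they reach $k$, and $\gamma_{k-1}=k$.

Now assume A₂ and $r\ge n$, and put $s=\max(r,Cn)$. On an open dense subset of $\Omega_r$, the map $J_x^{r-1}$ is injective on each $\mathcal V_j$, and $J_x^s$ is injective on $\sum_j\mathcal V_j$. At such a point, choose $I_j$ in (6) to consist of $\dim\mathcal V_j$ indices of order at most $r-1$.

The equations (6) determine all entries of order at most $r$ of a jet in $E_j^s(x)$ from its entries in $I_j$. The derivatives of the equations with $|a|=r$ then determine each higher entry from entries of lower order. Hence $\dim E_j^s(x)\le\dim\mathcal V_j$, and so $E_j^s(x)=J_x^s\mathcal V_j$.

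If $f_j\in\mathcal V_j$ and $\sum_jJ_x^sf_j=0$, injectivity gives $\sum_jf_j=0$. By A₂, every $f_j$ is zero. Thus $x$ is $s$-separating, and B₂(r) holds. ∎
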